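\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\begin{document}

\title{\LARGE \bf Dynamic Feedback With Memory for Exponential Consensus of Lagrangian Systems on Uniformly Rooted Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies consensus of fully actuated Lagrangian systems with unknown constant parameters over directed switching networks. Wang's dynamic feedback drives the position differences to zero on uniformly rooted networks with a dwell time. We show that, under the same hypotheses, the positions can still diverge as fast as $t^\kappa$ for any $\kappa<1/2$. Adding a bounded memory to the adaptation law, we obtain a smooth time-invariant controller without this defect. For arbitrary bounded measurable weights and no delays, it brings the systems to rest at a common point from all initial conditions if and only if single integrators with the same weights reach consensus. On uniformly rooted networks the convergence is exponential, at a rate independent of the unknown parameters. The exponential result extends to bounded time-varying delays, using only the neighbors' positions. A continuous variant makes the network dynamics exactly linear after a finite time. No excitation, parameter bound, or dwell time is needed. We assume noise-free measurements and a linearly parameterized model whose inertia grows at most quadratically. The analysis rests on a conservation law for the unexcited part of the parameter estimate.
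\end{abstract}

\section{Introduction}

Teams of manipulators or vehicles often have to settle at a common configuration while their links appear and disappear. For single integrators this problem is well understood. The states converge exponentially to a common constant if a directed spanning tree is formed uniformly in time \cite{Moreau,RenBeard}, and they also converge on many networks with no such uniformity \cite{HT}. One would like mechanical systems with unknown inertial and gravitational parameters to behave in the same way.

Wang \cite{Wang17} introduced a dynamic feedback for uncertain Lagrangian systems that uses only physical coupling, unlike designs that exchange observer states \cite{CaiHuang}. His main theorem gives $q_i-q_j\to0$ and $\dot q_i\to0$ under a dwell time and a uniform joint spanning tree condition. Later work removed the neighbors' velocities \cite{Abd,Mei} and allowed time-varying delays \cite{Wang20a,Wang20b}. Mei \cite{Mei} also rejected bounded disturbances by a robust term with a shrinking boundary layer, and computed the final position for fixed graphs. To our knowledge, none of these works gives a convergence rate for switching graphs. In fact, the theorem in \cite{Wang17} does not even imply that the positions are bounded. Adaptation makes the local velocity errors square integrable, whereas the common position can accumulate their absolute values.

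In this paper, we show that this drift really occurs, and we remove it. For models with Properties 1--4 below, bounded measurable weights, and noise-free measurements, the results are as follows.
\begin{itemize}
\item A smooth time-invariant controller keeps all signals bounded and makes the local errors decay at any assigned exponential rate, whatever the connectivity. A continuous variant makes them vanish in finite time.
\item Without delays, all solutions come to rest at a common point exactly when the single-integrator protocol reaches consensus. On uniformly rooted networks they do so exponentially, and any rate below that of this protocol can be attained (Theorem 1).
\item On uniformly rooted networks, exponential convergence persists under bounded measurable delays with position-only coupling (Theorem 2). With a restart rule, it also survives bounded unmeasured torques of finite duration (Theorem 3).
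\item The controller of \cite{Wang17} can send two sufficiently heavy point masses to infinity under the hypotheses of its own theorem (Theorem 4). That theorem is not contradicted, but the accompanying statement in \cite{Wang17} that the positions converge to a common value fails if the value is meant to be finite.
\end{itemize}

Our adaptation law is of the composite type of Slotine and Li \cite{SL89}, with a memory of past regressors in the tradition of \cite{Kreis}. For robots, such laws are known to give tunable exponential rates \cite{Guo} or finite-time regulation \cite{CZ} under excitation on an interval. Without excitation, those two works give asymptotic convergence. Excitation cannot be assumed in a consensus task, where a system may never move. For other classes of plants, exponential convergence without excitation has been obtained by growing gains \cite{Song}, by event-triggered batch identification \cite{KKK}, and by splitting the parameter space into excited and unexcited subspaces \cite{Shen}. We borrow this splitting, and the fact that the subspaces change only finitely often, from \cite{KKK,Shen}. In \cite{Shen} the unexcited part of the estimate is constant and does not enter the error dynamics. With unknown inertia, neither is true. The new ingredient here is a conservation law that describes this part exactly.

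\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $|\cdot|_F$ for the Frobenius norm, and $[v;a]$ for a stacked column. The letters $c,c'$ denote positive constants that may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ may depend on the solution. Solutions are understood in the Carath\'eodory sense, and our statements apply to every maximal solution.

\subsection{Graph Theory}

The network of $n\ge2$ systems is described by measurable weights $w_{ij}(t)\ge0$ with $w_{ii}=0$ and $\sum_jw_{ij}(t)\le\bar w$. An edge $(i,j)$ means that system $i$ observes system $j$. A graph contains a directed spanning tree if some vertex, a root, can be reached from every other vertex. The weights are \emph{uniformly rooted} if there are $\delta,T_w>0$ such that, for every $t\ge0$, the graph of edges with $\int_t^{t+T_w}w_{ij}\ge\delta$ contains a directed spanning tree. The hypotheses of \cite[Theorem 1]{Wang17} (finitely many weighted graphs, a dwell time, and joint spanning trees on consecutive intervals of bounded length) imply this property.

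Our benchmark is the single-integrator protocol
\begin{equation}\label{first}
\dot y_i=-\sum_jw_{ij}(t)(y_i-y_j).
\end{equation}
More generally, consider
\begin{equation}\label{lin}
\dot y_i=-\sum_jw_{ij}(t)\big[y_i-y_j(t-T_{ij}(t))\big]+f_i(t)
\end{equation}
with measurable delays $T_{ij}(t)\in[0,T_{\max}]$, a continuous initial history, and a locally integrable input $f$. We call such a system \emph{convergent} if, for $f=0$ and any initial time and history, all $y_i$ tend to a common finite limit. The next lemma is of a standard kind (cf.\ \cite{Moreau}). We prove the version we need, using a counting argument familiar from \cite{CFN}.

\emph{Lemma 1:} The solutions of \eqref{lin} have the following properties.
\begin{enumerate}
\item $|y_i(t)|\le c(1+\int_0^t|f|)$.
\item If \eqref{lin} is convergent and $f\in\mathcal L_1$, all $y_i$ tend to a common finite limit $y_\infty$.
\item If the weights are uniformly rooted, then \eqref{lin} is convergent. There is $\lambda_0>0$, depending only on $n,\bar w,\delta,T_w,T_{\max}$, such that $f=O(e^{-\lambda t})$ with $\lambda>0$ implies $y_i-y_\infty=O(e^{-\lambda't})$ for all $\lambda'<\min\{\lambda,\lambda_0\}$.
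\end{enumerate}

\emph{Proof:} It suffices to treat scalar $y_i$. Let $\overline y(t)$ and $\underline y(t)$ be the largest and smallest values of all components on $[t-T_{\max},t]$. A component that attains the largest value reached since $t_0-T_{\max}$ has derivative at most $|f|$, and symmetrically for the smallest value. Hence
\begin{equation}\label{maxp}
\underline y(t_0)-\int_{t_0}^t|f|\le y_i(t)\le\overline y(t_0)+\int_{t_0}^t|f|,\qquad t\ge t_0,
\end{equation}
which gives 1). Applied to a difference of solutions, \eqref{maxp} shows that $y_i$ stays within $\int_{t_0}^t|f|$ of the unforced solution with the same history at $t_0$. Letting $t_0\to\infty$ proves 2).

For 3), assume $\delta\le1$. First let $f=0$, and normalize $\underline y(t_0)=0$, $\overline y(t_0)=1$. Put
\[
t_k=t_0+k(T_w+T_{\max}),\quad T_*=t_{n-1}-t_0+T_{\max},\quad \theta=e^{-\bar wT_*},\quad \eta_k=\tfrac12\theta(\theta\delta)^k.
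\]
On $[t_0,t_0+T_*]$, variation of constants gives
\begin{equation}\label{voc}
y_i(t)\ge\theta\Big[y_i(t_0)+\int_{t_0}^t\sum_jw_{ij}(\sigma)y_j(\sigma-T_{ij}(\sigma))d\sigma\Big],
\end{equation}
and likewise for $1-y$. Let $\mathcal A_k$ be the set of $i$ with $y_i\ge\eta_k$ on $[t_k,t_0+T_*]$, and define $\mathcal B_k$ in the same way with $1-y_i$. These sets are nondecreasing in $k$, and $\mathcal A_0\cup\mathcal B_0$ contains all vertices.

Suppose that neither $\mathcal A_k$ nor $\mathcal B_k$ contains all vertices, where $k\le n-2$. A root for the window $[t_k+T_{\max},t_{k+1}]$ lies in one of them, say $\mathcal A_k$. Some edge $(i,j)$ of that window then has $i\notin\mathcal A_k$ and $j\in\mathcal A_k$, and \eqref{voc} gives $i\in\mathcal A_{k+1}$. The sum of the two cardinalities starts at $n$ or more, so $\mathcal A_{n-1}$ or $\mathcal B_{n-1}$ contains all vertices. Thus $D=\overline y-\underline y$ contracts by the factor $1-\eta_{n-1}$. For general $f$, comparison with the unforced solution yields
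\[
D(t_0+T_*)\le(1-\eta_{n-1})D(t_0)+2\int_{t_0}^{t_0+T_*}|f|.
\]
Hence $D=O(e^{-\lambda't})$ with $\lambda_0=-\ln(1-\eta_{n-1})/T_*$. By \eqref{maxp}, a common limit exists and $|y_i(t)-y_\infty|\le D(t)+\int_t^\infty|f|$. \hfill$\blacksquare$

\subsection{Equations of Motion of Lagrangian Systems}

System $i$ has configuration $q_i\in\mathbb R^m$ and control torque $\tau_i\in\mathbb R^m$, and obeys
\begin{equation}\label{plant}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i .
\end{equation}
It measures $q_i$ and $\dot q_i$. The following properties are assumed throughout.

\emph{Property 1:} $M_i(q_i)\ge\underline mI$ for some unknown $\underline m>0$.

\emph{Property 2:} There are known smooth maps $M_i^v,C_i^v,g_i^v$, linear in $v\in\mathbb R^{p_i}$, that equal $M_i,C_i,g_i$ at an unknown value $v=\vartheta_i$. The regressor is defined by
\[
Y_i(q_i,\dot q_i,\zeta,\dot\zeta)v=M_i^v(q_i)\dot\zeta+C_i^v(q_i,\dot q_i)\zeta+g_i^v(q_i).
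\]

\emph{Property 3:} For every $v$, $M_i^v$ is symmetric and $\dot M_i^v=C_i^v+(C_i^v)^T$.

\emph{Property 4:} $|M_i^v(q_i)|\le c_M|v|(1+|q_i|^2)$ for some constant $c_M$.

Property 3 is the usual skew symmetry, written for all parameter values. It holds when $C_i^v$ is formed from the Christoffel symbols of $M_i^v$. Property 4 holds for every open chain of revolute and prismatic joints, whose link Jacobians grow at most linearly in $q_i$. It is not listed in \cite{Wang17}, but the proof there bounds the regressor without a bound on $q_i$, and so tacitly uses more.

\section{Consensus With Switching Topology}

Our objective is that, for some constant $q_\infty\in\mathbb R^m$,
\begin{equation}\label{goal}
q_i(t)\to q_\infty,\qquad\dot q_i(t)\to0,\qquad i=1,\dots,n.
\end{equation}
We keep the reference generator of \cite{Wang17}:
\begin{equation}\label{z}
\dot z_i=-\alpha\dot q_i-\sum_jw_{ij}(t)(\xi_i-\xi_j),\qquad\xi_i=\dot q_i+\alpha q_i,\qquad s_i=\dot q_i-z_i,
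\end{equation}
with $\alpha>0$. Abbreviate $Y_i=Y_i(q_i,\dot q_i,z_i,\dot z_i)$ and $W_i=Y_i(q_i,\dot q_i,\dot q_i,\ddot q_i)$. Each system runs the memory
\begin{equation}\label{mem}
\begin{cases}
\dot\Phi_i=-\Phi_i+[W_i,\,-\tau_i],&\Phi_i(0)=0,\\
\dot H_i=(I-H_i)\Phi_i^T\Phi_i(I-H_i)+H_i(I-H_i),&H_i(0)=0.
\end{cases}
\end{equation}
As in \cite{SL89}, no acceleration has to be measured. Define $A_iv=M_i^v\dot q_i$ and $B_iv=g_i^v-(C_i^v)^T\dot q_i$. Then $W_i=\dot A_i+B_i$, so $\Phi_i$ is realized as $F_i+[A_i,0]$ with $\dot F_i=-\Phi_i+[B_i,-\tau_i]$.

With $\hat\vartheta_i$ the parameter estimate, let
\[
\varepsilon_i=[I,\,0]H_i[\hat\vartheta_i;1],\qquad J_i=[\hat\vartheta_i;1]^TH_i[\hat\vartheta_i;1],
\]
and let $\varphi(y)=y/|y|^{1/2}$ with $\varphi(0)=0$. For design constants $\lambda>0$ and $\nu\ge0$, the controller is
\begin{equation}\label{law}
\begin{cases}
\tau_i=-k_is_i-\nu\varphi(s_i)+Y_i\hat\vartheta_i,&k_i=2\lambda\big(1+|M_i^{\hat\vartheta_i}(q_i)|_F^2\big),\\
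\dot{\hat\vartheta}_i=-Y_i^Ts_i-\gamma_i\varepsilon_i-\nu\varphi(\varepsilon_i),&\gamma_i=2\lambda\big(1+|\hat\vartheta_i|^2\big).
\end{cases}
\end{equation}
The initial values of $q_i,\dot q_i,z_i,\hat\vartheta_i$ are arbitrary.

\emph{Remark 1:} The controller depends on time only through the weights, and it uses the same neighbor information as \cite{Wang17}. It is smooth for $\nu=0$ and continuous for $\nu>0$. It involves no matrix inversion, rank test, or parameter projection, and the estimated inertia may be singular or indefinite.

\emph{Theorem 1:} Consider \eqref{plant} with Properties 1--4 and bounded measurable weights, under the controller \eqref{z}--\eqref{law}. Every solution exists on $[0,\infty)$, all states, gains, and torques are bounded, each $\hat\vartheta_i$ converges, and $s_i=O(e^{-\lambda t})$. Moreover:
\begin{enumerate}
\item If $\nu>0$, then after a finite time $s_i=0$ for all $i$ and $\xi$ solves \eqref{first} exactly. If $\nu=0$ and $\lambda>2\bar w$, then $\xi-y=O(e^{-\lambda t})$ for some solution $y$ of \eqref{first}.
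\item Every solution satisfies \eqref{goal} if and only if \eqref{first} is convergent.
\item If the weights are uniformly rooted, then
\begin{equation}\label{rate}
|q_i-q_\infty|+|\dot q_i|=O(e^{-\lambda't})\quad\text{for all }\lambda'<\min\{\alpha,\lambda,\lambda_0\},
\end{equation}
with $\lambda_0$ from Lemma 1. Under either condition in 1), $\lambda_0$ may be replaced by any exponential rate at which all solutions of \eqref{first} converge.
\end{enumerate}

Before proving Theorem 1, we record two facts about the controller and establish our main tool. Suppose the memory starts from zero at a time $t_i^0$; in this section $t_i^0=0$. Differentiation shows that the solution of the second equation in \eqref{mem} is
\[
H_i=I-(I+G_i)^{-1},\qquad G_i(t)=\int_{t_i^0}^te^{t-\sigma}\Phi_i^T(\sigma)\Phi_i(\sigma)d\sigma.
\]
Thus $0\le H_i\le I$, $H_i$ is nondecreasing, and $|\varepsilon_i|^2\le J_i$. Since $\ker H_i=\ker G_i$ and $\Phi_i(t_i^0)=0$,
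\begin{equation}\label{ker}
\ker H_i(t)=\{[v;a]:\ W_iv=a\tau_i\text{ a.e. on }[t_i^0,t]\}.
\end{equation}

Next, since $z_i=\dot q_i-s_i$, every $v$ satisfies
\begin{equation}\label{WY}
W_iv-Y_iv=M_i^v\dot s_i+C_i^vs_i.
\end{equation}
Say that $v$ \emph{explains the data} if $W_iv=\tau_i$ a.e.\ since $t_i^0$. For such $v$, the left side of \eqref{WY} equals $-k_is_i-\nu\varphi(s_i)+Y_i(\hat\vartheta_i-v)$. Also $(\hat\vartheta_i-v)^T\varepsilon_i=J_i$ by \eqref{ker}, and hence $(\hat\vartheta_i-v)^T\varphi(\varepsilon_i)\ge J_i^{3/4}$. By Property 3, the function
\[
V_i^v=\tfrac12s_i^TM_i^vs_i+\tfrac12|\hat\vartheta_i-v|^2
\]
then satisfies
\begin{equation}\label{diss}
\dot V_i^v\le-k_i|s_i|^2-\gamma_iJ_i-\nu\big(|s_i|^{3/2}+J_i^{3/4}\big).
\end{equation}
We write $V_i=V_i^{\vartheta_i}$, which is nonnegative. For other $v$, the function $V_i^v$ may be indefinite.

\emph{Proposition 1:} Consider a solution of \eqref{plant}, \eqref{mem}, \eqref{law} on $[0,\infty)$, where $s_i=\dot q_i-z_i$ and the $z_i$ are any locally absolutely continuous functions such that
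\begin{equation}\label{growth}
|q_i(t)|+|z_i(t)|\le c\Big(1+\int_0^t|s|\Big),\qquad|\dot z_i(t)|\le c\Big(1+\int_0^t|s|+\max_{[0,t]}|s|\Big).
\end{equation}
On a bounded initial interval, allow an additional bounded torque in \eqref{plant} and finitely many restarts of the memories from zero. Suppose that
\[
\rho=\Big[\sum_i\big(|s_i|^2+J_i\big)\Big]^{1/2}\in\mathcal L_2.
\]
Then all states, gains, and torques are bounded, each $\hat\vartheta_i$ converges, and $s=O(e^{-\lambda t})$. If $\nu>0$, then $s=0$ after a finite time.

\emph{Proof:} \emph{Step 1: Splitting the estimate.} Let $t_i^0$ be the last start of memory $i$. The subspaces \eqref{ker} are nonincreasing in $t$, so from some time $t^*$ on they equal
\[
\mathcal K_i=\{[v;a]:\ W_iv=a\tau_i\text{ a.e. on }[t_i^0,\infty)\}.
\]
Take $t^*$ common to all $i$ and beyond the initial interval. The nonnegative quadratic function $v\mapsto[v;1]^TH_i(t^*)[v;1]$ attains its minimum, which is at most $J_i(t)$ for every $t\ge t^*$. As $J_i$ is integrable, the minimum is zero. Hence some vector explains the data.

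Let $\mathcal U_i=\{v:[v;0]\in\mathcal K_i\}$, and let $v_i^*$ be the explaining vector orthogonal to $\mathcal U_i$. Write
\[
\hat\vartheta_i=v_i^*+u_i+r_i,\qquad u_i\in\mathcal U_i,\quad r_i\perp\mathcal U_i.
\]
The space $\mathcal K_i$ is the orthogonal sum of $\mathcal U_i\times\{0\}$ and the line spanned by $[v_i^*;1]$. The squared distance from $[\hat\vartheta_i;1]$ to $\mathcal K_i$ is therefore $|r_i|^2-(r_i^Tv_i^*)^2/(1+|v_i^*|^2)$. Since $G_i(t)\ge e^{t-t^*}G_i(t^*)$, all nonzero eigenvalues of $H_i(t)$ tend to one. Consequently,
\begin{equation}\label{Jr}
J_i\ge(1-o(1))\frac{|r_i|^2}{1+|v_i^*|^2}\qquad\text{as }t\to\infty.
\end{equation}

\emph{Step 2: A conservation law.} Fix $v\in\mathcal U_i$. For $t\ge t^*$ we have $W_iv=0$ and $v^T\varepsilon_i=0$. By \eqref{law}, \eqref{WY}, and Property 3,
\[
\frac{d}{dt}\,v^Tu_i=-s_i^TY_iv=s_i^T(M_i^v\dot s_i+C_i^vs_i)=\frac{d}{dt}\Big(\tfrac12s_i^TM_i^vs_i\Big).
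\]
The constant of integration is linear in $v$. So there is a constant $u_i^*\in\mathcal U_i$ such that
\begin{equation}\label{cons}
v^T(u_i-u_i^*)=\tfrac12s_i^TM_i^vs_i\qquad\text{for all }v\in\mathcal U_i,\ t\ge t^*.
\end{equation}
At each time we may choose $v$ freely. The choice $v=u_i-u_i^*$ and Property 4 give
\begin{equation}\label{ubound}
|u_i-u_i^*|\le c(1+|q_i|^2)|s_i|^2.
\end{equation}
The choice $v=(u_i+u_i^*)/2$ gives
\begin{equation}\label{E}
E:=\sum_i\Big(V_i^{v_i^*}-\tfrac12|u_i^*|^2\Big)=\tfrac12\sum_i\big(s_i^TM_i^{\mu_i}s_i+|r_i|^2\big),\qquad\mu_i=v_i^*+\frac{u_i+u_i^*}{2}.
\end{equation}
By \eqref{diss} and the subadditivity of $a\mapsto a^{3/4}$,
\begin{equation}\label{Edot}
\dot E\le-2\lambda\rho^2-\nu\rho^{3/2}.
\end{equation}

\emph{Step 3: From $\mathcal L_2$ to $\mathcal L_1$.} We follow {\L}ojasiewicz's length argument \cite{Loj}. Let $\ell(t)=1+\int_0^t\rho$, so that $|q_i|\le c\ell$ by \eqref{growth}. For large $t$, Property 4 and \eqref{Jr}, \eqref{ubound}, \eqref{E} imply
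\begin{equation}\label{Eb}
|E|\le c(\ell^2\rho^2+\ell^4\rho^4).
\end{equation}
The Cauchy--Schwarz inequality gives $\ell^2\le c(1+t)$. Hence $\liminf_{t\to\infty}\ell\rho=0$, since otherwise $\rho^2\ge c'/(1+t)$ for large $t$, contrary to $\rho\in\mathcal L_2$. As $E$ is nonincreasing, \eqref{Eb} shows that it decreases to zero. Using \eqref{Eb} where $\ell\rho\le1$, and the boundedness of $E$ elsewhere, we obtain
\[
0\le E\le c\ell^2\rho^2\qquad\text{for large }t.
\]
As long as $E>0$, it follows that
\[
-\frac{d}{dt}\sqrt E\ge\frac{\lambda\rho^2}{\sqrt E}\ge c'\frac\rho\ell=c'\frac{d}{dt}\ln\ell.
\]
If $E$ reaches zero, then $\rho=0$ from that time on by \eqref{Edot}. In both cases $\ell$ is bounded. Thus $\rho\in\mathcal L_1$, the $q_i$ and $z_i$ are bounded, and $E\le c\rho^2$ for large $t$.

\emph{Step 4: Boundedness.} If $\nu>0$, then $\dot E\le-c'E^{3/4}$ for large $t$. So $E$ and $\rho$ vanish after a finite time, and the $\hat\vartheta_i$ are constant afterwards. If $\nu=0$, we use the inequality
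\begin{equation}\label{star}
-(\hat\vartheta_i-\vartheta_i)^T\varepsilon_i=[\vartheta_i;1]^TH_i[\hat\vartheta_i;1]-J_i\le\big|[\vartheta_i;1]\big|\sqrt{J_i}-J_i,
\end{equation}
which holds whether or not $\vartheta_i$ explains the data. For $t\ge t^*$ we have $W_i\vartheta_i=\tau_i$, and therefore
\[
\dot V_i=-k_i|s_i|^2-\gamma_i(\hat\vartheta_i-\vartheta_i)^T\varepsilon_i\le c(1+V_i)\rho.
\]
Gronwall's inequality bounds $V_i$. So $s_i$ and $\hat\vartheta_i$ are bounded for every $\nu\ge0$. By \eqref{growth} and Property 1, so are $\dot q_i,\dot z_i,Y_i,k_i,\gamma_i,\tau_i,\ddot q_i,\dot s_i,\Phi_i$, and $F_i$. This completes the case $\nu>0$.

\emph{Step 5: The rate for $\nu=0$.} Since $|\dot{\hat\vartheta}_i|\le c\rho$, each $\hat\vartheta_i$ converges. If $L>0$ is a Lipschitz constant of $s$, then $|s(t+\sigma)|\ge|s(t)|-L\sigma$. Squaring and integrating over $0\le\sigma\le|s(t)|/L$, and using \eqref{Edot}, we get
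\begin{equation}\label{cube}
|s(t)|^3\le3L\int_t^\infty|s|^2\le cE(t).
\end{equation}
Hence $s\to0$, and $u_i\to u_i^*$ by \eqref{ubound}. The vector $r_i$ converges and is square integrable by \eqref{Jr}, so $r_i\to0$. Thus $\hat\vartheta_i$ and $\mu_i$ have the same limit $v_i^*+u_i^*$, whose norm is at least $|v_i^*|$. From $1+a^2\ge a+3/4$, the boundedness of $q_i$, and \eqref{Jr}, we obtain for large $t$
\[
k_i\ge2\lambda|M_i^{\mu_i}|,\qquad\gamma_iJ_i\ge\tfrac32\lambda|r_i|^2.
\]
Now \eqref{diss} and \eqref{E} give $\dot E\le-3\lambda E$, and \eqref{cube} gives $s=O(e^{-\lambda t})$. \hfill$\blacksquare$

\emph{Remark 2:} An unexcited direction $v$ is annihilated by $W_i$ but generally not by $Y_i$, so the estimate keeps moving along it. By \eqref{cons}, this motion is only quadratic in $s_i$. That is why the remaining energy $E$ is controlled by its own dissipation, although $\hat\vartheta_i$ need not approach $\vartheta_i$.

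\emph{Proof of Theorem 1:} Put $x_i=z_i+\alpha q_i=\xi_i-s_i$. Then \eqref{z} becomes
\begin{equation}\label{x}
\dot x_i=-\sum_jw_{ij}(x_i-x_j)+f_i,\qquad f_i=-\sum_jw_{ij}(s_i-s_j),
\end{equation}
\begin{equation}\label{q}
\dot q_i=-\alpha q_i+x_i+s_i.
\end{equation}
Part 1) of Lemma 1, together with \eqref{q} and \eqref{z}, gives \eqref{growth} on the interval of existence. The true parameter explains the data, so \eqref{diss} applies to $V_i$. Hence $s_i$ and $\hat\vartheta_i$ are bounded and $\int\rho^2$ is finite. By \eqref{growth}, the signals $q_i,z_i,\dot z_i,\tau_i$ are bounded on bounded intervals. So is $F_i$, which obeys a linear equation, and $0\le H_i\le I$. The solution is therefore global, and Proposition 1 yields the first assertions.

1) For $\nu>0$, we have $s=0$ after a finite time, and then $\xi=x$ solves \eqref{first}. For $\nu=0$ and $\lambda>2\bar w$, let $\Psi$ be the transition matrix of \eqref{first}. Its induced maximum norm is at most $e^{2\bar w|t-\sigma|}$. Since $f=O(e^{-\lambda t})$, the function
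\[
y(t)=x(t)+\int_t^\infty\Psi(t,\sigma)f(\sigma)d\sigma
\]
is well defined, solves \eqref{first}, and satisfies $y-x=O(e^{-\lambda t})$. Finally, $\xi-x=s=O(e^{-\lambda t})$.

2) If \eqref{first} is convergent, Lemma 1 and $f\in\mathcal L_1$ give $x_i\to x_\infty$. Then \eqref{q} gives \eqref{goal} with $q_\infty=x_\infty/\alpha$. Conversely, start with $\hat\vartheta_i(0)=\vartheta_i$ and $z_i(0)=\dot q_i(0)$. Then $V_i\equiv0$, so $\xi$ solves \eqref{first}, and $\xi(0)$ is arbitrary. Every solution of \eqref{first} extends back to $t=0$ and thus arises in this way. By \eqref{goal}, $\xi_i\to\alpha q_\infty$ for all $i$.

3) Apply part 3) of Lemma 1 to \eqref{x}, and then use \eqref{q}. For the last statement, combine 1) with $\dot q_i=-\alpha q_i+\xi_i$. \hfill$\blacksquare$

\emph{Remark 3:} Part 2) transfers every consensus criterion for \eqref{first} with bounded weights to uncertain Lagrangian systems. For example, \eqref{first} is convergent if $w_{ij}\le Kw_{ji}$ for a constant $K$ and the edges with $\int_0^\infty w_{ij}=\infty$ form a connected graph \cite{HT}. Such a network may be disconnected for arbitrarily long periods.

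\section{Consensus With Communication Delays and Switching Topology}

Let the delays be unknown and bounded by $T_{\max}$, and let the initial histories of $q_i,\dot q_i,z_i$ be continuous. For constant delays we may use the generator of \cite{Wang17},
\begin{equation}\label{za}
\dot z_i=-\alpha\dot q_i-\sum_jw_{ij}(t)\big[\xi_i-\xi_j(t-T_{ij})\big].
\end{equation}
For arbitrary measurable delays we use
\begin{equation}\label{zb}
\dot z_i=-\alpha\dot q_i-\sum_jw_{ij}(t)\big[z_i+\alpha q_i-\alpha q_j(t-T_{ij}(t))\big].
\end{equation}
This generator needs no velocity of a neighbor, in the spirit of the auxiliary systems in \cite{Abd,Mei}. With $x_i=z_i+\alpha q_i$, equation \eqref{za} becomes
\begin{equation}\label{xa}
\dot x_i=-\sum_jw_{ij}\big[x_i-x_j(t-T_{ij})\big]-\sum_jw_{ij}\big[s_i-s_j(t-T_{ij})\big].
\end{equation}
With $y_i=\alpha q_i$ as well, equation \eqref{zb} gives
\begin{equation}\label{xb}
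\dot x_i=-\sum_jw_{ij}\big[x_i-y_j(t-T_{ij}(t))\big],\qquad\dot y_i=-\alpha(y_i-x_i)+\alpha s_i.
\end{equation}

\emph{Theorem 2:} In the setting of Theorem 1, replace the generator in \eqref{z} by \eqref{za} with constant delays, or by \eqref{zb} with bounded measurable delays. Every solution is global, all states, gains, and torques are bounded, and $s=O(e^{-\lambda t})$. If $\nu>0$, then $s=0$ after a finite time. If the corresponding linear system, \eqref{xa} or \eqref{xb} with $s=0$, is convergent, then \eqref{goal} holds. If the weights are uniformly rooted, then \eqref{goal} and \eqref{rate} hold with a constant $\lambda_0>0$ that depends only on $n,\bar w,\delta,T_w,T_{\max},\alpha$.

\emph{Proof:} System \eqref{xa} has the form \eqref{lin}, and so does \eqref{xb} with $2n$ vertices. In both cases the input satisfies $\int_0^t|f|\le c(1+\int_0^t|s|)$; for \eqref{xa} this uses that the delays are constant. Lemma 1 and \eqref{q} give the first bound in \eqref{growth}, and the second follows from \eqref{za} or \eqref{zb}. Inequality \eqref{diss} does not depend on the generator. Global existence and $\rho\in\mathcal L_2$ therefore follow as in Theorem 1, and Proposition 1 applies. In particular, $f=O(e^{-\lambda t})$.

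The remaining claims follow from Lemma 1 and \eqref{q}, once we check that \eqref{xb} inherits uniform rootedness. On a window of length $T_w$, each edge $y_i\to x_i$ has integrated weight $\alpha T_w$, and each original edge $(i,j)$ gives the path $x_i\to y_j\to x_j$. If $k$ is a root of the original graph, then $x_k$ is a root of the enlarged graph, with threshold $\min\{\delta,\alpha T_w\}$. \hfill$\blacksquare$

One reason for physical coupling in \cite{Wang17} is interaction with a human operator. An unmeasured push would corrupt the memory \eqref{mem}, but a local rule repairs this. Fix $N_0>0$. System $i$ \emph{restarts} its memory, setting $\Phi_i=0$ and $H_i=0$, whenever the integral of $|s_i|^2+J_i$ since its previous start reaches $N_0$. A restart causes no jump in $\hat\vartheta_i$ or $\tau_i$.

\emph{Theorem 3:} In the setting of Theorem 1 or 2, add to the right side of \eqref{plant} bounded measurable torques $\tau_{e,i}(t)$ that are not measured and vanish after an unknown time $T_e$. With the restart rule, each system restarts finitely often. Theorem 2, and Theorem 1 apart from the ``only if'' in part 2), continue to hold.

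\emph{Proof:} The right side of \eqref{star} is at most $(1+|\vartheta_i|^2)/4$, and $|\varepsilon_i|^2\le J_i\le1+|\hat\vartheta_i|^2$. Whatever the memory contains,
\[
\dot V_i\le s_i^T\tau_{e,i}+c\gamma_i+\nu|\hat\vartheta_i-\vartheta_i|\,|\varepsilon_i|^{1/2}\le c(1+V_i),
\]
and $V_i$ is continuous at restarts. So $s_i$, $\hat\vartheta_i$, and $J_i$ are bounded on bounded intervals, and restarts cannot accumulate. The derivation of \eqref{growth} uses only the generator and $\dot q_i=z_i+s_i$, so the solution is global as before.

If system $i$ restarts after $T_e$, then $\vartheta_i$ explains all data recorded from that time on. By \eqref{diss}, $\int(|s_i|^2+J_i)$ is finite, and only finitely many further restarts occur. Thus every system restarts finitely often. After its last start its integral stays below $N_0$, so $\rho\in\mathcal L_2$. Proposition 1 applies, and the arguments for the network are unchanged. \hfill$\blacksquare$

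\emph{Remark 4:} The rates in Theorems 1--3 do not depend on the unknown parameters or the initial conditions. The multiplicative constants and the settling time do depend on the solution. The term $H_i(I-H_i)$ amplifies every recorded direction, and it would also amplify noise. We make no claim for persistent noise or disturbances; disturbances are treated by other means in \cite{Mei}.

\section{A Point-Mass Example}

In place of a simulation, we give an exact example which shows that Theorem 1 fails for the controller of \cite{Wang17}. Take point masses $M\ddot q_i=\tau_i$ on a line. That controller consists of \eqref{z} and
\begin{equation}\label{old}
\tau_i=-Ks_i+\hat\vartheta_i\dot z_i,\qquad\dot{\hat\vartheta}_i=-\Gamma\dot z_is_i.
\end{equation}

\emph{Theorem 4:} Fix $K,\Gamma,\alpha,w>0$, $\kappa\in(0,1/2)$, and $M>K(\alpha+w)/(\alpha w)$. Let two masses under \eqref{z}, \eqref{old} start from $q_1=0$, $q_2=d_0$, and $\dot q_i=z_i=\hat\vartheta_i=0$. For every sufficiently small $d_0>0$, there is a switching signal with weights in $\{0,w\}$ that satisfies the hypotheses of \cite[Theorem 1]{Wang17} and for which
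\[
\liminf_{t\to\infty}t^{-\kappa}q_i(t)>0\quad(i=1,2),\qquad\limsup_{t\to\infty}t^{1-\kappa}|q_1(t)-q_2(t)|>0.
\]
With a third mass, there are weights in $\{0,w\}$ for which \eqref{first} is convergent but $q_1-q_3$ is unbounded.

\emph{Proof:} The vector $X=[q_2-q_1;\dot q_1;\dot q_2;z_1;z_2]$ obeys a linear equation whose coefficients depend on the current graph and are affine in $\hat\vartheta_1,\hat\vartheta_2$. Also $|\dot{\hat\vartheta}_i|\le c|X|^2$. In this proof the constants do not depend on $d_0$.

First freeze $\hat\vartheta_i=0$, so that $M\ddot q_i=-K(\dot q_i+\alpha q_i-x_i)$ with $x_i=z_i+\alpha q_i$. Say that the pair is at rest if $\dot q_i=z_i=0$ for $i=1,2$. Start at rest with $q_1=0$ and $q_2=1$, and let $w_{12}=w$, $w_{21}=0$. Mass 2 does not move, and $\dot x_1=-w(\dot q_1+\alpha q_1-\alpha)$. The Laplace transform of $x_1/\alpha$ is
\[
\frac{w(Mp^2+Kp+K\alpha)}{p\,[Mp^3+Kp^2+K(\alpha+w)p+K\alpha w]}.
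\]
By Routh's criterion and the condition on $M$, the cubic has two roots in the open right half-plane. They are not real, because its coefficients are positive, and the Hurwitz numerator does not cancel them. Hence $x_1/\alpha$ starts at zero and is unbounded above. It takes the values $3/2$ and $3$ at some times $h_-,h_+>0$.

Define a \emph{move} as follows. The mass that is behind at the start observes the other for a time $h_-$ (a contracting move) or $h_+$ (an expanding move). The graph is then empty for a time $R$. While it is empty, $x_i$ is constant and $(q_i,\dot q_i,z_i)$ tends to $(x_i/\alpha,0,0)$. In the limit $R\to\infty$, a move therefore ends at rest from any initial state. If it starts at rest with gap $d=|q_1-q_2|$, it ends with gap $d/2$ or $2d$, and the midpoint advances by $3d/4$ or $3d/2$, respectively.

By continuity on the compact set of initial states with $d=1$ and $|[\dot q;z]|\le\beta_1$, and by linear scaling, we can choose first $\beta_1>0$ small, then $R$ large, and then $\beta_2>0$ small, with the following property. Suppose that a move starts with gap $d>0$ and $|[\dot q;z]|\le\beta_1d$, and that $|\hat\vartheta_i(t)|\le\beta_2$ during it. Then:
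\begin{itemize}
\item the final gap $d'$ lies in $[d/4,3d/4]$ for a contracting move, and in $[3d/2,3d]$ for an expanding move;
\item $|[\dot q;z]|\le\beta_1d'$ at the end;
\item the midpoint advances by at least $d/2$.
\end{itemize}
Gronwall's inequality also gives $|X|\le cd$ within the move, for as long as $|\hat\vartheta_i|\le\beta_2$.

Now return to the adaptive system. Let $d_k$ be the gap at the start of move $k\ge0$, and put $a_k=d_0(1+k/4)^{\kappa-1}$. Choose a contracting move if $d_k\ge a_k$, and an expanding move otherwise. Since $1\le a_k/a_{k+1}\le5/4$, induction gives
\[
a_k/4\le d_k\le4a_k
\]
until some $|\hat\vartheta_i|$ first reaches $\beta_2$. Up to that time, $|\hat\vartheta_i|\le c\sum_ka_k^2\le c'd_0^2$, because $\kappa<1/2$. For small $d_0$ this is less than $\beta_2$, so that time never comes.

After $k$ moves, the midpoint has advanced by at least $\frac18\sum_{l<k}a_l\ge cd_0k^\kappa$. Every move lasts $R+h_-$ or $R+h_+$, and during it both masses stay within $c'd_0$ of the midpoint at its start. This proves the two limits. Consecutive switches are separated by $h_-$, $h_+$, or $R$, and the union of the graphs over each move contains a spanning tree. So the hypotheses of \cite[Theorem 1]{Wang17} hold.

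Finally, add a third mass that is observed by no one and that observes mass 1 during selected moves. The function $\frac12Ms_3^2+(\hat\vartheta_3-M)^2/(2\Gamma)$ is nonincreasing, so $s_3$ is bounded. While this mass is isolated, $x_3$ is constant. By \eqref{q}, $q_3$ would stay bounded if the isolation lasted forever. We can thus end its $l$-th period of isolation at the start of a move at which $q_1-q_3\ge l$, and let it observe mass 1 for that move. For \eqref{first} with these weights, $y_1-y_2$ decays exponentially, so $y_1$ and $y_2$ have a common finite limit. Since $\int_0^\infty w_{31}=\infty$, $y_3$ has the same limit. \hfill$\blacksquare$

\emph{Remark 5:} The range of $\kappa$ is optimal. Under the hypotheses of \cite[Theorem 1]{Wang17}, the proof there gives $\dot q_i\in\mathcal L_2$, and hence $q_i=o(t^{1/2})$. On both networks of Theorem 4, the controller \eqref{z}--\eqref{law} achieves \eqref{goal}, and on the first it does so exponentially.

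\section{Conclusion}

Vanishing disagreement and velocity do not prevent an adaptive Lagrangian network from drifting to infinity under switching. For linearly parameterized models with at most quadratic inertia growth and noise-free measurements, a bounded memory in the adaptation law removes this drift without any excitation. With bounded weights and no delays, the resulting network always comes to rest at a common point exactly when single integrators reach consensus. On uniformly rooted networks it converges exponentially, also under bounded delays. Transient bounds that are uniform over solutions, and robustness to persistent noise, remain open for this design.

\begin{thebibliography}{99}
\bibitem{Wang17} H. Wang, ``Dynamic feedback for consensus of networked Lagrangian systems,'' arXiv:1707.03657, 2017.
\bibitem{Moreau} L. Moreau, ``Stability of continuous-time distributed consensus algorithms,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2004.
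\bibitem{RenBeard} W. Ren and R. W. Beard, ``Consensus seeking in multiagent systems under dynamically changing interaction topologies,'' \emph{IEEE Trans. Autom. Control}, vol.~50, 2005.
\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, 2013.
\bibitem{CaiHuang} H. Cai and J. Huang, ``Leader-following consensus of multiple uncertain Euler--Lagrange systems under switching network topology,'' \emph{Int. J. General Systems}, vol.~43, 2014.
\bibitem{Abd} A. Abdessameud, ``Distributed consensus of Euler--Lagrange systems under switching directed graphs,'' in \emph{Proc. American Control Conf.}, 2018, pp.~56--61.
\bibitem{Mei} J. Mei, ``Distributed consensus for multiple Lagrangian systems with parametric uncertainties and external disturbances under directed graphs,'' arXiv:1907.10897, 2019.
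\bibitem{Wang20a} H. Wang, ``Differential-cascade framework for consensus of networked Lagrangian systems,'' \emph{Automatica}, vol.~112, 2020.
\bibitem{Wang20b} H. Wang, ``Towards manipulability of interactive Lagrangian systems,'' arXiv:1806.06723, 2018.
\bibitem{SL89} J.-J. E. Slotine and W. Li, ``Composite adaptive control of robot manipulators,'' \emph{Automatica}, vol.~25, 1989.
\bibitem{Kreis} G. Kreisselmeier, ``Adaptive observers with exponential rate of convergence,'' \emph{IEEE Trans. Autom. Control}, vol.~22, 1977.
\bibitem{Guo} K. Guo, Y. Pan, D. Zheng, and H. Yu, ``Composite learning control of robotic systems: A least squares modulated approach,'' \emph{Automatica}, vol.~111, 2020.
\bibitem{CZ} E. Cruz-Zavala, J. A. Moreno, and A. Lor\'ia, ``On composite adaptive continuous finite-time control of a class of Euler--Lagrange systems,'' arXiv:2605.08751, 2026.
\bibitem{Song} Y. Song, K. Zhao, and M. Krstic, ``Adaptive control with exponential regulation in the absence of persistent excitation,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.
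\bibitem{KKK} I. Karafyllis, M. Kontorinaki, and M. Krstic, ``Adaptive control by regulation-triggered batch least-squares estimation of non-observable parameters,'' arXiv:1811.10833, 2018.
\bibitem{Shen} J. Shen, W. Wang, C. Wen, and J. L\"u, ``Composite learning adaptive control without excitation condition,'' arXiv:2408.01731, 2024.
\bibitem{CFN} B. Charron-Bost, M. F\"ugger, and T. Nowak, ``Approximate consensus in highly dynamic networks: The role of averaging algorithms,'' arXiv:1408.0620, 2014.
\bibitem{Loj} S. {\L}ojasiewicz, ``Sur les trajectoires du gradient d'une fonction analytique,'' in \emph{Seminari di Geometria 1982--1983}, Univ. Bologna, 1984.
\end{thebibliography}

\end{document}
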